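# Soft-Max Policy Gradient Can Eliminate the Nash Equilibrium of a Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-max policy gradient finds a best response to any fixed opponent, and its mean dynamics resemble the replicator dynamics, whose time averages solve zero-sum games. We prove that in self-play it can fail as badly as the payoffs allow. We construct open sets of zero-sum matrix games with a unique, strict, pure Nash equilibrium in which both agents drive the probability of their equilibrium action to zero. No averaging or selection of the iterates then recovers the equilibrium. The duality gap of all late averages can exceed $2-\varepsilon$, where $2$ is the largest possible gap. Elimination occurs from the uniform initialization, both with equal learning rates and with arbitrarily separated ones. It persists under perturbations of the payoffs, in discrete time, and with sampled gradients and square-summable steps. The cause is that each agent accumulates payoffs on a private clock. We show that strictly dominated actions can control these clocks so as to trap the agents on any best-response cycle satisfying a simple geometric condition.

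## KEYWORDS

Policy Gradient; Zero-Sum Games; Evolutionary Game Theory; Multiagent Learning

## 1 INTRODUCTION

Soft-max policy gradient converges to an optimal policy when a single agent learns [1, 10]. The basic test with two agents is the zero-sum matrix game. There, a learning rule may cycle and still be useful: the replicator dynamics and other regularized rules cycle around interior equilibria, but their time averages approach equilibrium [11].

Bernasconi et al. [3] studied the mean dynamics of soft-max policy gradient with the tools of evolutionary game theory. They characterized the initializations from which an agent first moves towards a sub-optimal action. Against a fixed opponent these cause only a delay, and the uniform initialization is never among them. For two learning agents they used a volume argument to exclude interior attractors. They left open what happens near the boundary, where they anticipated unexpected behavior.

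Hennes et al. [8] observed numerically that the algorithm has linear regret against a scripted opponent once a dominated action is added. They also observed that its time averages miss the equilibrium of a biased Rock-Paper-Scissors game. Flokas et al. [7] proved cycling and convergence to spurious equilibria for gradient descent-ascent in hidden bilinear games. These findings leave room for the usual remedies. One could reweight the iterates, keep the best one, or separate the learning rates, which works for projected policy gradient [5]. One could at least expect success when the game has a strict pure equilibrium. We show that none of these gives a guarantee.

Stable cycles go back to Shapley [12]; see [4] for a recent stability theory. Dekel and Scotchmer [6] and Viossat [14] added an action to a cyclic game to separate learning from rationality. Viossat showed in this way that the replicator dynamics can eliminate every equilibrium action. His games are not zero-sum, and could not be, since the replicator dynamics have no regret. We borrow this device, together with the slightly inferior twin actions of Hofbauer and Sandholm [9]. Our coordinates are exponentials of negative logits, which were used for a single soft-max learner in [2, 13].

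**Original Contributions.** We write the dynamics as an accumulation of payoffs on two different clocks, and we control the mismatch between them. This yields the following results.

- Every *direct* best-response cycle attracts an open set of initializations once suitable strictly dominated actions are added (Theorem 4.2). The construction preserves the zero-sum property.
- On an open set of zero-sum games, and for all learning rates, the unique equilibrium can be eliminated with an almost maximal duality gap (Theorem 5.1).
- Elimination occurs robustly from the uniform initialization with equal learning rates (Theorem 5.2).
- A single game produces an almost maximal gap from the uniform initialization for every sufficiently large ratio of learning rates (Theorem 5.3).

To our knowledge, elimination of the equilibrium of a zero-sum matrix game has not previously been proved for this algorithm.

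## 2 PRELIMINARIES

**Game Theory.** There are two agents with $m$ actions each. We write $U_i(j)$ for the payoff of the owner of action $i$ against the opponent's action $j$. An agent with strategy $\mathbf x$ facing $\mathbf y$ has payoffs $u_i=\sum_jU_i(j)y_j$ and mean payoff $\bar u=\sum_ix_iu_i$.

A zero-sum game is given by the payoff matrix $A$ of agent 1. In this case $\mathbf x$ and $\mathbf y$ denote the strategies of agents 1 and 2, and
$$\mathrm{Gap}(\mathbf x,\mathbf y)=\max_i(A\mathbf y)_i-\min_j(\mathbf x^\top A)_j .$$
The gap vanishes exactly at Nash equilibria, and it is at most $2$ when the entries lie in $[-1,1]$. The sum of the agents' regrets up to time $T$ is $T$ times the gap of their time averages. A strict equilibrium of a zero-sum game is its only equilibrium.

**Policy Gradient Algorithms.** Agent $p$ has logits $\boldsymbol\theta^{(p)}$, plays $x_i\propto e^{\theta_i}$, and has a learning rate $\eta_p>0$. Its policy gradient is $F_i(\boldsymbol\theta)=x_i(u_i-\bar u)$. The mean dynamics (SPGD) and the algorithm (SPG) are
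$$\dot{\boldsymbol\theta}^{(p)}=\eta_pF^{(p)}(\boldsymbol\theta),\qquad \boldsymbol\theta^{(p)}(t+1)=\boldsymbol\theta^{(p)}(t)+\eta_p\gamma_tF^{(p)}(\boldsymbol\theta(t)).$$
For SPG we assume $\eta_p\le1$. The *schedule* is any sequence $\gamma_t\in(0,1]$ with $\sum_t\gamma_t=\infty$, so constant steps are included.

In REINFORCE the agents sample actions $I\sim\mathbf x$ and $J\sim\mathbf y$, and $F_i$ is replaced by the unbiased estimate $U_I(J)(\mathbf 1[I=i]-x_i)$. As a technical device, a *$\nu$-perturbed run* of SPG evaluates $F$ at $\boldsymbol\theta(t)+\boldsymbol\zeta(t)$, for arbitrary vectors with $\|\boldsymbol\zeta(t)\|_\infty\le\nu$.

**Definition 2.1.** Consider a zero-sum game with a strict equilibrium $(s,s)$. A run *eliminates the equilibrium* if $x_s(t)\to0$ and $y_s(t)\to0$. It *fails $\varepsilon$-maximally* if, in addition, there is a $T$ such that
$$\mathrm{Gap}(\mathbf x,\mathbf y)\ge2-\varepsilon$$
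for all $\mathbf x\in\mathrm{conv}\{\mathbf x(t):t\ge T\}$ and $\mathbf y\in\mathrm{conv}\{\mathbf y(t):t\ge T\}$.

Elimination gives $\sup_tx_s(t)<1$. By compactness, the gap is then bounded away from zero over all convex combinations of all iterates, and the total regret is linear. An $\varepsilon$-maximal failure has total regret at least $(2-\varepsilon-o(1))T$.

**Definition 2.2.** A property of runs holds *robustly* for a game, an initialization and a ratio $r$ if the following are true whenever $\eta_1/\eta_2=r$, for all nearby games and initializations.

1. It holds for SPGD.
2. It holds for SPG with any schedule, provided $\eta_2$ is small enough.
3. For any fixed schedule with $\sum_t\gamma_t^2<\infty$, it holds for REINFORCE with probability tending to $1$ as $\eta_2\to0$.

For the properties of Definition 2.1, the nearby games are understood to be zero-sum.

## 3 THE CLOCKS OF SOFT-MAX POLICY GRADIENT

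Fix an agent with rate $\eta$. Since $\sum_iF_i=0$, its mean logit $\bar\theta$ is constant. Define
$$w_i=\eta^{-1/m}e^{\bar\theta-\theta_i},\qquad E(\mathbf w)=\sum_i\prod_{l\ne i}w_l .$$
Then $\prod_iw_i=1/\eta$, $x_i\propto1/w_i$, and $\eta w_ix_i=1/E(\mathbf w)$ for every $i$. If $w_a$ is the smallest coordinate, then
$$\prod_{i\ne a}w_i\le E(\mathbf w)\le m\prod_{i\ne a}w_i. \tag{1}$$
Differentiating $w_i$ shows that SPGD is
$$dw_i=(\bar u-u_i)\,d\sigma,\qquad d\sigma=dt/E(\mathbf w). \tag{2}$$
We call $\sigma$ the agent's *clock*. It diverges, because a bounded clock would keep $\mathbf w$, and hence $E$, bounded.

Perturbed runs obey a similar formula. Write $d$ for a one-step increment, and use primes for quantities evaluated at $\boldsymbol\theta+\boldsymbol\zeta$. With $\psi(q)=(e^q-1)/q$ and $\psi(0)=1$,
$$dw_i=\chi_i\,(\bar u'-u_i')\,d\sigma,\qquad \chi_i=\frac{x_i'}{x_i}\,\psi\big(\eta\gamma_tx_i'(\bar u'-u_i')\big),\qquad d\sigma=\frac{\gamma_t}{E(\mathbf w)}\le\min_iw_i. \tag{3}$$

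Suppose that $(s,s)$ is a strict equilibrium of a zero-sum game and that the two clocks coincide. Then (2) gives
$$d\big(w_s^{(1)}+w_s^{(2)}\big)=-\big[(A\mathbf y)_s-(\mathbf x^\top A)_s\big]\,d\sigma .$$
Elimination would keep the bracket above a positive constant, contradicting the positivity of $\mathbf w$. It can therefore occur only through a mismatch between the clocks.

## 4 BEST-RESPONSE CYCLE ANALYSIS

**Definition 4.1.** A *direct cycle* is a sequence of distinct actions $a_n$, indexed modulo $2L$ with $L\ge3$, where $a_n$ belongs to agent 1 for even $n$ and to agent 2 for odd $n$. It must satisfy two conditions:

- $a_n$ is the unique best response to $a_{n-1}$;
- only $a_n$ and $a_{n+2}$ can be best responses to a mixture of $a_{n-1}$ and $a_{n+1}$.

A run *follows the cycle* if the probabilities of all other actions tend to zero, and there are increasing times $t_n\to\infty$ at which $a_n$ and $a_{n+1}$ each have probability above $0.9$.

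**Theorem 4.2.** *Consider a game with $m_0$ actions per agent, payoffs in $[-1,1]$, and a direct cycle. Let $k>m_0/(L-2)$ be an integer. One can give each agent $Lk$ additional, strictly dominated actions so that, for all learning rates, SPGD and SPG follow the cycle from a non-empty open set of initializations. If the original game is zero-sum, so is the new one.*

All proofs are in the Appendix. The idea is to give each $a_n$ several copies that are almost as good as $a_n$, except against its counter $a_{n+1}$. While an agent is best-responding, the copies of its action have small coordinates, so its clock is fast by (1). Once the agent is countered, those coordinates grow and its clock slows down. Each agent thus learns almost exclusively from the periods in which it is best-responding.

### 4.1 A Trapping Region

**Definition 4.3.** In a *padded game*, the $m$ actions of each agent consist of *core* actions, including its $L$ cycle actions, and $k$ *copies* of each of its cycle actions. In addition, either both agents or neither have one *blunder* action $f$. We require $m<(2L-2)k$ and the following conditions, with parameters $0<\delta<\kappa\le1$ and $M$.

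- **(H1)** Payoffs not involving a blunder lie in $(-2,2)$.
- **(H2)** Against $a_{n-1}$, action $a_n$ beats every other core action by more than $\kappa$. Against any mixture of $a_{n-1}$ and $a_{n+1}$, the better of $a_n$ and $a_{n+2}$ beats every remaining core action by more than $\kappa$.
- **(H3)** If $i$ is a copy of $a_n$, then $U_{a_n}(b)-U_i(b)$ exceeds $\kappa$ for $b=a_{n+1}$. It lies in $(\delta,2\delta)$ for the opponent's other cycle actions $b$.
- **(H4)** Without blunders, $M=1$. With blunders, $M\ge16$, all payoffs lie in $(-2M,2M)$, and $U_f(b)<-M/4$ for all cycle actions $b$ of the opponent.

These conditions are open. Blunders are needed only for Theorem 5.2.

Set $z_f=w_f/M$, and $z_i=w_i$ for all other actions. The geometric mean of agent $p$'s vector $\mathbf z$ is the constant $\omega_p=(M\eta_p)^{-1/m}$. Let $\omega=\max(\omega_1,\omega_2)$. Given $K>1$, an action of agent $p$ is *dormant* if $z_i>K\omega_p$. An agent is *locked on* $a$ if all its other actions are dormant.

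Let $\pi(i)$ be the parent of a copy $i$, and let $\pi(i)=i$ for core actions. The *lag* of a copy is $z_i-z_{\pi(i)}$. We write $D_n$ for the largest lag among the copies of $a_n$. Finally, put
$$\Delta_i^n=U_{a_n}(a_{n-1})-U_i(a_{n-1}),\qquad \rho=\kappa^2/40 .$$

**Definition 4.4.** Given $h$ and $K$, a state is *$(n,R)$-ready* if the following hold.

- **(R1)** The agents are locked on $a_n$ and $a_{n+1}$, all their coordinates $z_i$ are below $5R$, and all lags are positive.
- **(R2)** $|z_i-R\Delta_i^n|<\rho R$ for every core action $i$ of the owner of $a_n$.
- **(R3)** $D_{n-2-l}<5(2h)^lR$ for $0\le l\le2L-3$.

**Lemma 4.5.** *Fix $m,L,k,\kappa$. There is an $h\in(0,1/10)$ such that every positive $\delta\le h^{2L-2}$ admits constants $K$ and $R_*$ with the following property. Suppose that a run of SPGD, or a $1/K$-perturbed run of SPG, is $(n,R)$-ready in a padded game, with $R>R_*\omega$. Then it later becomes $(n+1,S)$-ready with $S>R/h$, and it follows the cycle. The constants do not depend on $M$, the learning rates, or the schedule.*

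We call a state *trapped* if it is $(0,R)$-ready for some $R>R_*\omega$, with these constants.

**Lemma 4.6.** *For all learning rates, the trapped states form a non-empty open set. If a run of SPGD reaches this set, then following the cycle holds robustly for its game, initialization and ratio of rates.*

## 5 ZERO-SUM PROBLEM ANALYSIS

### 5.1 Arbitrary Learning Rates

Let $\varepsilon>0$ be small, $\beta=1-\varepsilon$ and $\beta'=1-2\varepsilon$. Consider the zero-sum game
$$\begin{array}{c|ccccc} & a_1&a_3&a_5&a_7&s\\\hline a_0&-1&-\beta&\beta&1&-\beta'\\ a_2&1&-1&-\beta&\beta&-\beta'\\ a_4&\beta&1&-1&-\beta&-\beta'\\ a_6&-\beta&\beta&1&-1&-\beta'\\ s&\beta'&\beta'&\beta'&\beta'&0\end{array} \tag{4}$$
Action $s$ wins almost the maximal amount against every other action, so $(s,s)$ is a strict equilibrium. Nevertheless, $a_0,\dots,a_7$ is a direct cycle. Indeed, $a_n$ is the best response to $a_{n-1}$ by a margin $\varepsilon$. Moreover, $a_{n+2}$ beats $a_{n+4}$, $a_{n+6}$ and $s$ by at least $\varepsilon$ against both $a_{n-1}$ and $a_{n+1}$. Adding four copies of each cycle action gives the next result.

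**Theorem 5.1.** *For every $\varepsilon>0$ there is a non-empty open set of $21\times21$ zero-sum games, with entries in $[-1,1]$ and a strict equilibrium, that have the following property. For all learning rates and schedules, SPGD and SPG fail $\varepsilon$-maximally from a non-empty open set of initializations.*

In the same games the replicator dynamics converge to $(s,s)$ from every interior point. Under those dynamics $\frac{d}{dt}\log(x_sy_s)=(A\mathbf y)_s-(\mathbf x^\top A)_s$, which is positive away from the equilibrium.

### 5.2 Uniform Initialization

One more action per agent suffices to steer the uniform initialization into the trap.

**Theorem 5.2.** *There is a $22\times22$ zero-sum game with a strict equilibrium in which, from the uniform initialization and with equal learning rates, the equilibrium is robustly eliminated.*

**Theorem 5.3.** *For every $\varepsilon>0$ there are a number $r_0$ and a $22\times22$ zero-sum game, with entries in $[-1,1]$ and a strict equilibrium, that have the following property. For every ratio $\eta_1/\eta_2\ge r_0$, the run from the uniform initialization robustly fails $\varepsilon$-maximally.*

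The game in Theorem 5.3 does not depend on the ratio, although the neighborhoods and step-size thresholds of Definition 2.2 may. In Theorem 5.2, the gap we obtain after normalizing the payoffs is positive but small. If robustness is dropped, equal rates also allow a maximal failure.

**Corollary 5.4.** *For every $\varepsilon>0$ there is a rectangular zero-sum game with entries in $[-1,1]$ that has the following property. From the uniform initialization, with a common and sufficiently small learning rate, SPG drives the probability of every action used in any equilibrium to zero. All convex combinations of sufficiently late iterates have gap at least $2-\varepsilon$.*

## 6 CONCLUSIONS AND FUTURE WORKS

Independent soft-max policy gradient does not solve zero-sum games in the last-iterate, average-iterate or best-iterate sense, even when the equilibrium is pure and strict. The delays that are temporary against a fixed opponent can reinforce each other forever in self-play.

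We have not minimized the size of the games, and we do not know how often elimination occurs in random games. Our results for REINFORCE require square-summable steps and make no claim about sampled gradients with constant steps.

## A APPENDIX: OMITTED PROOFS FROM SECTION 4

### A.1 Proof of Lemma 4.5

In this subsection, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $m,L,k,\kappa$. We first choose $h$ small, then fix $\delta\le h^{2L-2}$, then take $K$ large, and finally take $R_*$ large. We measure common time by $d\tau=dt/M$ for SPGD and by $d\tau=\gamma_t/M$ for SPG. In both cases $\tau\to\infty$.

**Lemma A.1.** *Suppose that the blunders, if present, are dormant. Then the following hold for each agent.*

*(i) We have $|dz_i|\le C\,d\sigma$, and a discrete step has $d\sigma\le\omega$. If $z_a$ is the agent's smallest coordinate, then $d\tau\asymp\big(\prod_{i\ne a}z_i\big)\,d\sigma$.*

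*(ii) Suppose the agent and its opponent are locked on cycle actions $a$ and $b$. Then $dz_i/d\sigma$ is within $\delta/4$ of $U_a(b)-U_i(b)$ for $i\ne f$, and $dz_f/d\sigma\in[1/16,4]$.*

*(iii) Suppose the opponent is locked on $a_{n+1}$ and all of the agent's actions other than $a_n,a_{n+2}$ are dormant. Then $d(z_{a_n}-z_{a_{n+2}})\ge c\,d\sigma$.*

*Proof.* We use (3), which covers SPGD on setting $\chi_i=1$ and $\boldsymbol\zeta=0$. The smallest coordinate $z_a$ is at most $\omega_p$. So $a$ is not the blunder, and $w_a=z_a$ is also the smallest coordinate of $\mathbf w$.

Since $x_i\le w_a/w_i$, dormant actions have $x_i\le1/K$, and $x_f\le1/(MK)$. Also $x_i'/x_i=1+O(1/K)$. It follows that $\bar u'$, $u_f'/M$ and $u_i'$ for $i\ne f$ are all $O(1)$. Hence $\chi_i\asymp1$ for every action, and $\chi_i=1+O(1/K)$ for dormant actions. Part (i) now follows from (1) and (3).

In (ii) we have $\bar u'=U_a(b)+O(1/K)$, and $u_i'=U_i(b)+O(1/K)$ for $i\ne f$. This gives the claim for dormant $i\neq f$. It also gives the claim for $i=a$, since $\bar u'-u_a'=O(1/K)$. For the blunder,
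$$dz_f/d\sigma=(U_a(b)-U_f(b))/M+O(1/K),$$
and the main term lies in $[1/8,17/8]$ by (H4).

In (iii) we have $u'_{a_{n+2}}-u'_{a_n}\ge\kappa-O(1/K)$, and $\bar u'$ is within $O(1/K)$ of the interval between these two payoffs. Therefore
$$\chi_{a_n}(\bar u'-u'_{a_n})+\chi_{a_{n+2}}(u'_{a_{n+2}}-\bar u')\ge c. \qquad\square$$

*Proof of Lemma 4.5.* Let X own $a_n$ and let Y own $a_{n+1}$. Reset $\tau$ and the clocks $\sigma_X,\sigma_Y$ to zero at the ready state. Let $t_1$ be the first time at which one of the two locks fails.

Lemma A.1(ii) governs all increments up to $t_1$. By (H2) and (H3), it has these consequences:

- Every lag, every blunder coordinate, and every coordinate of Y other than $z_{a_{n+1}}$ grows at rate at least $\delta/2$ on its owner's clock.
- The coordinates of the copies of $a_n$ grow at rate at least $\kappa/2$.
- For $j\not\equiv n-1,n\pmod{2L}$, the lags of the copies of $a_j$ grow at rate at most $3\delta$.

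**Step 1: X leaves for $a_{n+2}$, and does so slowly.** Put $\alpha=\sigma_X/R$. For the core actions of X define
$$\Lambda_i(\alpha)=\Delta_i^n+\alpha\big(U_{a_n}(a_{n+1})-U_i(a_{n+1})\big).$$
The line $\Lambda_{a_{n+2}}$ starts in $(\kappa,4)$ and has slope in $(-4,-\kappa)$. It therefore vanishes at some $\alpha_*\in[\kappa/4,4/\kappa]$.

By (H2), every core action $i\ne a_n,a_{n+2}$ has $\Lambda_i>\kappa$ on $[0,\alpha_*]$. Hence $\Lambda_i\ge\kappa/2$ on $[0,\alpha_*+\kappa/8]$. By (R2), up to $t_1$ and while $\alpha\le\alpha_*+1$,
$$|z_i/R-\Lambda_i(\alpha)|\le\rho+\alpha\delta/4\le2\rho. \tag{5}$$

We have $\Lambda_{a_{n+2}}<-2\rho$ for $\alpha\ge\alpha_*+\kappa/16$, whereas $z_{a_{n+2}}>0$. A discrete step changes $\alpha$ by at most $1/R_*$. So $\alpha$ stays below $\alpha_*+\kappa/8$ up to $t_1$. By Lemma A.1(i), $\tau$ stays bounded, and thus $t_1$ is finite.

By (5), the core actions other than $a_n,a_{n+2}$ keep $z_i\ge\kappa R/4$ up to $t_1$. The same holds for $a_{n+2}$ while $\alpha\le\alpha_*/2$. Since lags are positive, copies of dormant actions are dormant. Consequently, at $t_1$ agent Y is still locked, $z_{a_{n+2}}\le K\omega$, and $\alpha>\alpha_*/2$.

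While $\alpha\in[\alpha_*/4,\alpha_*/2]$, all $m-1$ coordinates of X other than $z_{a_n}$ are at least $cR$. For core actions other than $a_n$ and their copies, this was just shown. For the copies of $a_n$ and the blunder, it follows from their growth rates $\kappa/2$ and $1/16$. Lemma A.1(i) gives
$$\tau(t_1)\ge cR^m. \tag{6}$$

**Step 2: the clock of Y advances much further.** Let $S=\sigma_Y(t_1)$, and suppose that $S\le R/h$. Up to $t_1$, all coordinates of Y are then at most $CR/h$. Condition (R3) with $l=2L-3$ bounds $D_{n+1}$. So the $k$ copies of $a_{n+1}$ have coordinates at most
$$\omega+5(2h)^{2L-3}R+3\delta R/h\le Ch^{2L-3}R .$$
Applying Lemma A.1(i) to Y, we obtain
$$\tau(t_1)\le C\,\frac Rh\Big(\frac Rh\Big)^{m-1-k}\big(h^{2L-3}R\big)^k=Ch^{(2L-2)k-m}R^m\le ChR^m .$$
For small $h$ this contradicts (6). Hence $S>R/h$.

**Step 3: X completes its switch.** At $t_1$, all lags are at least $c\delta R$. So are all coordinates other than those of $a_n,a_{n+1},a_{n+2}$. The coordinates of X are at most $CR$, and $z_{a_n},z_{a_{n+2}}\le K\omega$. Let $t_2$ be the first later time at which $z_{a_n}-z_{a_{n+2}}\ge K\omega$.

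Consider the times between $t_1$ and $t_2$ at which neither clock has advanced by more than $K^2\omega$ since $t_1$. At such times every coordinate has moved by at most $CK^2\omega$. For large $R_*$, the lower bounds just stated persist up to a factor $2$. Lemma A.1(iii) therefore applies, and shows that $\sigma_X$ advances by at most $CK\omega$. Moreover, by Lemma A.1(i),
$$\frac{d\sigma_Y}{d\sigma_X}\le\frac{CK^2\omega R^{m-2}}{(c\delta R)^{m-1}}\le1 .$$
So neither clock advances by more than $CK\omega<K^2\omega$, even after including a final discrete step. The estimates thus hold all the way to $t_2$, and $t_2$ is finite. At $t_2$, X is locked on $a_{n+2}$ and Y is locked on $a_{n+1}$.

**Step 4: the state at $t_2$ is $(n+1,S)$-ready.** Take $R_*$ so large that the changes in Step 3 are at most $\delta R/4$ for every coordinate and every lag.

The coordinates of X are at most $CR<5S$. Those of Y are at most $5R+(4+\delta)S<5S$. Lags are positive, so (R1) holds.

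For the core actions of Y, Lemma A.1(ii) gives
$$|z_i-S\Delta_i^{n+1}|\le5R+\delta S<\rho S,$$
which is (R2).

The case $l=0$ of (R3) follows from (R1). For $1\le l\le2L-3$, the index $j=n-1-l$ is congruent to neither $n-1$ nor $n$. The old condition (R3), used with $l-1$, then gives
$$D_j<5(2h)^{l-1}R+4\delta S\le\Big(\tfrac52(2h)^l+4h^{2L-2}\Big)S<5(2h)^lS .$$

**Step 5: iteration.** Repeating the argument gives ready states with scales $R_n\to\infty$. By (6), their times tend to infinity. At these times the two locked actions have probability at least $1-m/K$.

At the end of round $n$, all lags and all off-cycle coordinates are at least $c\delta R_n$. Steps 1 and 3 show that the off-cycle coordinates stay above a constant multiple of this bound throughout round $n+1$. Since $x_i\le\omega/z_i$, the off-cycle probabilities tend to zero. $\square$

### A.2 Proof of Lemma 4.6

Readiness is defined by strict inequalities, so it is an open condition on the state and the payoffs. To construct a trapped state, take $R$ large. Set $z_i=R\Delta_i^0$ for the core actions $i\ne a_0$ of agent 1. Set $z_i=R(\Delta^0_{\pi(i)}+\delta)$ for its copies, and $z_f=R$ if it has a blunder. Choose $z_{a_0}$ so that the geometric mean is $\omega_1$; it tends to zero as $R\to\infty$. Do the same for agent 2 with $\Delta^1$ and $a_1$. Conditions (R1)–(R3) then hold.

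Multiplying both rates by a constant multiplies $\mathbf z$, $\omega_1$ and $\omega_2$ by a common factor. The set of trapped logits therefore depends on the rates only through their ratio.

Suppose that SPGD with rates $(r,1)$ is trapped at time $T$. By continuous dependence, this remains true for nearby games and initializations. The field $F$ is bounded and Lipschitz. By the discrete Grönwall inequality, a $\nu$-perturbed run is within $O(\eta_2+\nu)$ of the time-$T$ state of SPGD when $\sum_t\eta_2\gamma_t$ first reaches $T$. For small $\eta_2$ and a fixed small $\nu\le1/K$, it is trapped, and Lemma 4.5 applies. This proves the claims for SPGD and SPG.

For REINFORCE, let $\mathbf N(t)$ be the sum of the estimation errors before time $t$, each weighted by its step size. It is a martingale. Kolmogorov's maximal inequality, applied to each coordinate, gives
$$\Pr\Big[\sup_t\|\mathbf N(t)\|_\infty>\nu\Big]\le\frac{2m\,\|U\|_\infty^2\max_p\eta_p^2}{\nu^2}\sum_t\gamma_t^2 .$$
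This tends to zero with $\eta_2$. Outside this event, $\boldsymbol\theta-\mathbf N$ is a $\nu$-perturbed run with $\boldsymbol\zeta=\mathbf N$, so it follows the cycle. Its action probabilities are within a factor $e^{2\nu}$ of the true ones. Since $K$ is large, the true run follows the cycle as well. $\square$

### A.3 Proof of Theorem 4.2

Take the original actions as the core. By compactness, (H2) holds for some $\kappa\le1/4$. Add $k$ copies of each cycle action, so that $m=m_0+Lk<(2L-2)k$. Choose $\delta<\kappa$ as in Lemma 4.5.

Define a *fine* $\varphi_i(b)$ for playing $i$ against a core action $b$. It is zero if $i$ is a core action. If $i$ is a copy of $a_n$, it is $2\kappa$ for $b=a_{n+1}$ and $3\delta/2$ otherwise. Fines are paid to the opponent:
$$U_i(j)=U_{\pi(i)}(\pi(j))-\varphi_i(\pi(j))+\varphi_j(\pi(i)). \tag{7}$$
Every copy is strictly dominated by its parent, and the zero-sum property is preserved. The game is padded, so Lemmas 4.5 and 4.6 apply. $\square$

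## B OMITTED PROOFS FROM SECTION 5

Let $\Gamma$ be the game obtained from (4) by (7), with $L=k=4$ and $\kappa=\varepsilon/2$. It has $21$ actions per agent. Since $22<(2L-2)k=24$, there is room for one more. We fix $\delta<\kappa$ small enough for Lemma 4.5 with both $m=21$ and $m=22$.

Scaling the payoffs down is equivalent to scaling the learning rates down. We may therefore normalize the payoffs at the end of each proof.

### B.1 Proof of Theorem 5.1

The game $\Gamma$ and all nearby zero-sum games are padded, and they have the strict equilibrium $(s,s)$. By Lemmas 4.5 and 4.6, runs from a non-empty open set follow the cycle, and so eliminate $s$.

In $\Gamma$, each agent's action $s$ earns $1-2\varepsilon$ against all cycle actions. Hence, in all sufficiently close games, convex combinations of late iterates have gap at least $2-5\varepsilon$. The entries have absolute value at most $1+O(\varepsilon)$. Normalizing and renaming $\varepsilon$ completes the proof. $\square$

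### B.2 Proof of Theorem 5.2

**The game.** Fix a small $\varepsilon$, let $m=22$, and put $\mu=h^{2L-3}$. For an action $i$ of agent $p$ in $\Gamma$, define
$$v_i=\Delta^{p-1}_{\pi(i)}+\mu\,\mathbf 1[i\text{ is a copy}]\in[0,5/2]. \tag{8}$$
It vanishes only for $a_0$ and $a_1$. Give each agent a blunder, with
$$U_i(f)=-U_f(i)=M(1-v_i/5),\qquad U_f(f)=0 .$$
For $M\ge16$ this is a padded zero-sum game with the strict equilibrium $(s,s)$.

Run SPGD from the uniform initialization with $\eta_1=\eta_2=1$, so that $\omega=M^{-1/m}$. By Lemma 4.6, it suffices to reach a trapped state when $M$ is large. The constants below do not depend on $M$.

Let $q_p=M\sigma_p$. Let $\lambda_1=\frac15\int y_f\,dq_1$ and $\lambda_2=\frac15\int x_f\,dq_2$. For non-blunder actions $i,l$ of agent $p$, equation (2) gives
$$w_i-w_l=\lambda_p(v_i-v_l)+O(\sigma_p),\qquad w_f-w_i\asymp q_p. \tag{9}$$
The second estimate holds because $u_i-u_f\in[M/2-2,M+2]$.

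**The initial phase.** As $M\to\infty$, the payoffs $U/M$ converge to those of a game in which only entries involving a blunder are non-zero. The shift $a_n\mapsto a_{n+1}$ identifies the two agents in this limit game.

By continuous dependence, for fixed $T$ the quantities $q_p(T/M)$ and $\lambda_p(T/M)$ converge to limits $q(T)$ and $\lambda(T)$ that do not depend on $p$. The function $\lambda$ is positive and increasing for $T>0$. Also $q(T)\to\infty$, because $q$ is the clock of the limit game.

**The later change of $\lambda_p$ is small.** Fix $T\ge1$ with $q(T)\ge2$. Let $t_1$ be the first time at which $\max_p\sigma_p=M^{-1/(2m)}$. For large $M$ we have $t_1>T/M$.

On $[T/M,t_1]$, estimate (9) shows that all non-blunder coordinates other than $w_{a_0},w_{a_1}$ exceed a positive constant independent of $T$. By (1), $\dot\sigma_p\le C/q_p$. Also $y_f=\dot\sigma_2/w_f^{(2)}\le C\dot\sigma_2/q_2$. Hence
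$$\dot\lambda_1\le\frac{CM\dot\sigma_1\dot\sigma_2}{q_2}\le C\min\Big\{\frac{\dot q_1}{q_2^2},\frac{\dot q_2}{q_1q_2}\Big\}\le C\Big(\frac{\dot q_1}{q_1^2}+\frac{\dot q_2}{q_2^2}\Big).$$
For the last inequality, use the first term of the minimum when $q_1\le q_2$, and the second term otherwise. The same bound holds for $\dot\lambda_2$.

So each $\lambda_p$ increases by at most $C/q(T)$ on this interval, with $C$ independent of $T$. Fix $T$ large and put $R=\lambda(T)$. For all large $M$ we then have $|\lambda_p-R|\le\rho R/3$ throughout the interval.

**The state at $t_1$.** On this interval the non-blunder coordinates are now also bounded above. Thus $E\asymp q_p$ for agent $p$, which means $q_p\dot q_p\asymp M$. Integrating gives $q_1(t_1)\asymp q_2(t_1)$.

Both blunders therefore have $z_f\asymp M^{-1/(2m)}$ at $t_1$. For large $M$ this lies between $K\omega$ and $5R$. Since $\prod_iw_i=1$, the coordinates $w_{a_0},w_{a_1}$ are $o(1)$.

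By (9), $z_i=\lambda_pv_i+o(1)$ for all non-blunder actions. In particular every lag lies in $(0,2\mu R)$. Conditions (R1)–(R3) follow. Finally, $R>R_*\omega$ for large $M$, because $\omega\to0$ and $R_*$ does not depend on $M$. $\square$

### B.3 Proof of Theorem 5.3

**The game.** In $\Gamma$, change $A_{ss}$ to $-1/2$, and change the entries of row $s$ in the $16$ copy columns to $-9/32$. Add a core row equal to row $s$ minus $\varepsilon$. Every row now has sum $\Sigma_i=-1+O(\varepsilon)$.

Let $\mu>0$ be a new small parameter, and define $v_i$ for the rows by (8). Add a core column $j_0$ with
$$A_{ij_0}=-\Sigma_i+C_1\varepsilon-\varepsilon v_i .$$
Here $C_1$ is an absolute constant, chosen so that these entries lie in $[1+2\varepsilon,1+O(\varepsilon)]$.

For small $\varepsilon$ the game is padded with $m=22$, and $(s,s)$ is a strict equilibrium. Column $j_0$ is the worst action of agent 2 against every row. Against the uniform strategy, row $i$ earns $\varepsilon v_i/m$ less than row $a_0$.

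Run SPGD from the uniform initialization with $\eta_2=1$ and $\eta_1\ge r_0:=\mu^{-2m}$. Then $\omega=1$ and $\omega_1\le\mu^2$. We show that the run reaches a trapped state when $\mu$ is small. The constants below may depend on $\varepsilon$ and $\delta$, but not on $\mu$ or $\eta_1$. All limits as $\mu\to0$ are uniform in $\eta_1\ge r_0$.

**The horizon.** Suppose for the moment that agent 2 faces the pure action $a_0$. By (2), its coordinates satisfy
$$w_j-w_l=\sigma_2\big(U_l(a_0)-U_j(a_0)\big),$$
and $\sigma_2\to\infty$. Fix a time $T$ at which this auxiliary run is locked on $a_1$. Its lags are positive at that time. Neither the run nor $T$ depends on $\mu$.

**Agent 1.** In the true run, (2) shows that $j_0$ always has the smallest probability among the columns. We can therefore write
$$\mathbf y=(1-\xi)\,\mathbf 1/m+\xi\,\tilde{\mathbf y},\qquad \xi=1-my_{j_0}\in[0,1],$$
where $\tilde{\mathbf y}$ is a distribution that vanishes on $j_0$. The logits of agent 2 have bounded speed, so $\xi(t)\le Ct$.

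A copy row $i$ loses at least $\delta$ to its parent in every column other than $j_0$. Against the uniform strategy it loses $\varepsilon\mu/m$. Thus $u_{\pi(i)}-u_i\asymp\mu+\xi$.

Write $\sigma=\sigma_1$ and $g=\int(\mu+\xi)\,d\sigma$. By (2), the coordinates of agent 1 satisfy
$$w_i-w_{\pi(i)}\asymp g\quad(i\text{ a copy}),\qquad w_i-w_{a_0}=\frac\varepsilon m\Delta_i^0\,\sigma+O(g)\quad(i\text{ core}). \tag{10}$$
Fix a small $c_0>0$. Whenever $g\le c_0\sigma$, estimate (10) shows that $w_{a_0}$ is the smallest coordinate, so $w_{a_0}\le\omega_1$. It also shows that the copies of $a_0$ have coordinates at least $cg$, and that all remaining actions have coordinates at least $c\sigma$.

On $[0,\mu]$ we have $g\le C\mu\sigma$. By (1), $E\le C(1+\sigma)^{m-1}\mu^k$ there, and so
$$\mu=\int_{t\le\mu}E\,d\sigma\le C(1+\sigma(\mu))^m\mu^k .$$
Since $k=4$, it follows that $\sigma(\mu)\to\infty$ as $\mu\to0$.

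For $t\ge\mu$, and as long as $g\le c_0\sigma$, we have $E\ge cg^k$. Hence $g^k\dot g\le C$, and for $t\le T$,
$$g(t)\le g(\mu)+(CT)^{1/(k+1)}\le C\mu\,\sigma(\mu)+(CT)^{1/(k+1)}=o(\sigma(t)).$$
For small $\mu$ the condition $g\le c_0\sigma$ therefore persists on all of $[0,T]$.

On $[\mu,T]$, every coordinate other than $w_{a_0}$ is at least $cg\ge c\mu$, while $w_{a_0}\le\omega_1\le\mu^2$. So agent 1 is locked on $a_0$, and $1-x_{a_0}\le C\mu$.

Put $R=\varepsilon\sigma(T)/m$, which tends to infinity. By (10), at time $T$ the core coordinates of agent 1 equal $R\Delta_i^0+o(R)$. Its lags are positive and $o(R)$.

**Agent 2.** We have shown that $\int_0^T(1-x_{a_0})\,dt\to0$. By Grönwall's inequality, the state of agent 2 at time $T$ converges to that of the auxiliary run. So it is locked on $a_1$, its lags are positive, and its coordinates are $O(1)=o(R)$.

For small $\mu$, the state at time $T$ is thus trapped for every $\eta_1\ge r_0$. By Lemma 4.6, the cycle is followed robustly. The payoffs of $s$ against the cycle are those of $\Gamma$, and all entries have absolute value at most $1+O(\varepsilon)$. The gap bound follows as in Section B.1. $\square$

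### B.4 Proof of Corollary 5.4

Take the game of Theorem 5.3 and an integer $r\ge r_0$. Replace every column by $r$ identical columns, and give both agents the rate $\eta$.

From the uniform initialization, identical columns keep identical logits. Each carries a fraction $1/r$ of the probability of its group. The aggregated run is therefore exactly SPG in the original game with rates $(\eta,\eta/r)$.

Aggregation preserves the gap, and the equilibria of the new game use only row $s$ and the duplicates of column $s$. The claim follows from Theorem 5.3. $\square$
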